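# Ties and the Minimax Regret of Budget-Constrained Dynamic Colonel Blotto Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the regret bound of Leon and Etesami for the budget-constrained dynamic Colonel Blotto game can be improved, for each known vector of battlefield weights. A learner spends $B$ troops over $T$ rounds, at most $m=cB/T$ per round, against a fixed unknown distribution, and observes only its total reward. The answer depends on the arithmetic of the weights. If half of some weight is a signed sum of other weights, the minimax regret is $\min\{\sqrt{mT},T^{2/3}\}$. For all remaining weights, including equal weights, it is
$$\min\{\sqrt{mT},\ m^{1/7}T^{4/7},\ T^{2/3}\}.$$
The upper and lower bounds match up to factors polynomial in $c$, the inverse of the smallest weight, and $\log(mT)$. The middle rate comes from the rule that a tied battlefield is split. It becomes unattainable if ties are settled by a fair coin, although this changes no expected reward.

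**Keywords:** Colonel Blotto game · bandits with knapsacks · minimax regret · lower bounds · tie-breaking

## 1 Introduction

In the Colonel Blotto game (CBG), which goes back to Borel [Bor21], two players divide troops among weighted battlefields. Each battlefield goes to the larger force and is split in case of a tie. One may think of two firms that advertise in the same markets week after week, where a firm has a yearly budget and sees only its total weekly sales.

Leon and Etesami [LE21] formulated this repeated game as an online learning problem. For $n$ battlefields, they bound the regret of their algorithm `LagrangeBwK-Edge` by $O(T^{1/6}\sqrt{nB\ln(T/\delta)/\lambda^*})$, where $\lambda^*\le n+1$ is an eigenvalue of an exploration matrix. For fixed $n$ and $c$, this bound is at least of order $\sqrt m\,T^{2/3}$. They give no lower bound.

The natural guess for the optimal rate is $\min\{\sqrt{mT},T^{2/3}\}$. The first term is the rate of linear bandits with $O(m)$ parameters and polynomially many actions, and the second is the rate of posted pricing. In this paper, we show that the guess is wrong for almost all weights, including the equal weights used in the experiments of [LE21]. A split battlefield can produce a total reward that no combination of wins and losses produces. Such rewards are rare, so their frequency can be measured with small variance. However, the learner may have to play poor allocations to see them. This trade-off gives the rate $m^{1/7}T^{4/7}$.

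### 1.1 Related Work

The algorithm of [LE21] combines the path planning method of Vu, Loiseau and Silva [VLS19] with a Lagrangian reduction [ISSS19] for bandits with knapsacks [BKS13]. Without a total budget, linear bandit algorithms [BCK12] on the $n(m+1)$-dimensional encoding of allocations give regret $n\sqrt{mT}$ up to logarithms. Maiti et al. [MFJ+25] obtain efficient high-probability bounds of order $\sqrt T$, and Kontogiannis et al. [KPF+25] obtain order $T^{2/3}$ with fast iterations. These results allow nonstochastic opponents and use only that rewards are bounded and additive. By Theorem 1(iii), no such analysis can reach our rate. Vu et al. [VLST20] study richer feedback, in which the outcome on every battlefield is observed. Our $m^{1/7}T^{4/7}$ lower bound holds for that feedback too.

Our lower bound builds on the pricing constructions of Kleinberg and Leighton [KL03] and of Cesa-Bianchi, Cesari and Perchet [CCP19], and on the averaging argument of [ACFS02]. Hard instances with both cheap and costly exploration appear in bilateral trade [CCC+23]. Our algorithm uses phased elimination with optimal designs [LS20], robust means as in [CKJ21], noisy bisection as in [CCP19], and the classical Peano kernel for interpolation error. To our knowledge, the rate $m^{1/7}T^{4/7}$, the criterion on the weights, and the tie-based estimator are new.

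### 1.2 Contributions and Organization

We prove a lower bound for every weight vector (Theorem 1) and give an algorithm that matches it (Theorem 2). Unlike the algorithm of [LE21], ours needs to know the weights to attain the middle rate. It also enumerates the action set, so its running time is not polynomial in $n$.

Section 2 defines the model, and Section 3 recalls two standard tools. Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

**Notation:** Let $[n]=\{1,\dots,n\}$, $|u|=\sum_iu_i$, $b(A)=\sum_{i\in A}b_i$, and $\beta=1/\min_ib_i\ge n$. We write $f\lesssim g$ if $f\le C(c\beta)^Cg$ for an absolute constant $C$. The notation $\tilde O$ hides such factors and fixed powers of $\log(2mT/\delta)$, where $\delta$ is the failure probability. For equal weights, all hidden factors are thus polynomial in $n$. Finally, $\Delta f(x)=f(x+1)-f(x)$, and $\Delta_j$ is this difference in coordinate $j$.

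## 2 Problem Formulation

We use the model of [LE21]. There are $n\ge2$ battlefields with weights $b_i>0$ summing to one. Let $\rho=B/T$ and $c\ge1$, and let $m=c\rho$ be a positive integer. In round $t$, the learner chooses $u_t\in\mathcal S=\{u\in\mathbb Z_+^n:|u|\le m\}$. The adversary independently draws $v_t$ from an unknown distribution $\mathcal P$ on $\mathbb Z_+^n$, whose coordinates may be correlated. The learner receives and observes $r(u_t,v_t)$, where
$$r(u,v)=\sum_ib_i\left(\mathbf 1\{u_i>v_i\}+\tfrac12\mathbf 1\{u_i=v_i\}\right).$$
Rewards are zero from the first round in which cumulative spending would exceed $B$.

Put $p_i(x)=\Pr(v_i=x)$ and $g_i(x)=b_i(\Pr(v_i<x)+p_i(x)/2)$. The mean reward is $r(u)=\sum_ig_i(u_i)$. Since $\Delta g_i(x)=b_i(p_i(x)+p_i(x+1))/2$, each $g_i$ is nondecreasing, and
$$\Pr(s\le v_i\le t)\le2\beta\,(g_i(t)-g_i(s))\qquad\text{for integers }s<t.\tag{1}$$

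A distribution $y$ on $\mathcal S$ is *feasible* if $\sum_uy(u)|u|\le\rho$. Its value is $r(y)=\sum_uy(u)r(u)$. Let $\mathrm{OPT}=T\max_yr(y)$, where $y$ ranges over feasible distributions. The regret and the minimax regret are
$$R(T)=\mathrm{OPT}-\sum_tr(u_t,v_t),\qquad R_b^*=\inf_{\text{learner}}\ \sup_{\mathcal P}\ \mathbb E\,R(T).$$
The learner may depend on $b,B,T$ and $m$.

Let $\Sigma=\{b(A):A\subseteq[n]\}$ and $\Sigma_i=\{b(A):i\notin A\}$. A round without ties has its reward in $\Sigma$.

**Definition 1.** The weights *reveal ties* if $a+b_i/2\notin\Sigma$ for all $i$ and all $a\in\Sigma_i$. Otherwise they *conceal ties*.

The weights conceal ties exactly when
$$b(A)+b_i/2=b(A')\quad\text{for some $i$ and disjoint }A,A'\subseteq[n]\setminus\{i\}.\tag{2}$$
Indeed, if such an equation holds with $i\in A'\setminus A$, then $b(A'\setminus\{i\})+b_i/2=b(A)$. Common elements can always be cancelled.

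Concealing vectors therefore lie in finitely many hyperplanes. Equal weights reveal ties by parity. For $n=2$, only $(2/3,1/3)$ and $(1/3,2/3)$ conceal them.

## 3 Preliminaries

**Lemma 1** (Kiefer–Wolfowitz; see [LS20, Chapter 21]). *For a finite set $U$ and a map $\phi:U\to\mathbb R^D$, there are a distribution $\pi$ on $U$ and a function $w$ on $U\times U$ such that, for all $u\in U$,*
$$\mathbb E_{u'\sim\pi}[w(u,u')\phi(u')]=\phi(u),\qquad\mathbb E_{u'\sim\pi}[w(u,u')^2]\le D.$$

Here $\pi$ is a G-optimal design and $w(u,u')=\phi(u)^\top(\mathbb E_\pi\phi\phi^\top)^{-1}\phi(u')$, with the inverse taken on the span of $\phi(U)$.

**Lemma 2** (median of means; see [LM19]). *The mean of a random variable with second moment at most $V$ can be estimated within $\alpha$, with probability at least $1-\delta$, from $O(\lceil V/\alpha^2\rceil\log(2/\delta))$ independent samples.*

Since $\log|\mathcal S|\le n\log(m+1)$, union bounds over $\mathcal S$ are absorbed in $\tilde O$.

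## 4 Main Results

Define
$$\Phi_{\rm rev}=\min\{\sqrt{mT},\,m^{1/7}T^{4/7},\,T^{2/3}\},\qquad\Phi_{\rm con}=\min\{\sqrt{mT},\,T^{2/3}\}.$$
Let $\Phi_b=\Phi_{\rm rev}$ if $b$ reveals ties, and $\Phi_b=\Phi_{\rm con}$ otherwise.

### 4.1 Lower Bounds

**Theorem 1.**

*(i) For every $b$, we have $R_b^*\gtrsim\Phi_{\rm rev}$. This holds even if the learner observes whether it won, tied or lost each battlefield.*

*(ii) If $b$ conceals ties, then $R_b^*\gtrsim\Phi_{\rm con}$.*

*(iii) If each tied battlefield is instead awarded by an unobserved fair coin, then the minimax regret is $\gtrsim\Phi_{\rm con}$ for every $b$.*

The proof is in Appendix A. The following heuristic explains the exponents. The adversary creates $K$ attractive troop levels, separated by valleys of depth $1/K$, and makes one level better by $\varepsilon$. Finding it from wins and losses costs regret $K/\varepsilon$. Finding it from ties requires playing in the valleys and costs $m/(K\varepsilon)^2$. Equating both costs with $\varepsilon T$ gives $m^{1/7}T^{4/7}$.

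### 4.2 Estimating Rewards from Ties

Counting rewards outside $\Sigma$ does not estimate $p_i$ accurately enough. With equal weights, for example, two simultaneous ties look like one win, and the adversary can correlate its ties. The next lemma, proved in Appendix B, removes this interference. It recovers $g_i$ on an interval, up to a polynomial, using only rounds in which a tie occurs.

**Lemma 3.** *Suppose $b$ reveals ties. Fix $i\in[n]$, integers $h>d\ge1$, and $\underline u\in\mathbb Z_+^n$. Put $L=\lceil144\beta n^2(d+1)\rceil$ and*
$$J=\{\underline u_i,\dots,\underline u_i+h-1\},\qquad\overline u_i=\underline u_i+2h,\qquad\overline u_j=\underline u_j+(d+1)Lh\quad(j\ne i).$$
*There are a distribution $\mu$ on the box $\underline u\le u\le\overline u$ and functions $\Psi_x(u,z)$ for $x\in J$, all independent of $\mathcal P$, with the following properties.*

*(a) Each coordinate of $u\sim\mu$ takes each value with probability at most $1/h$.*

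*(b) We have $|\Psi_x|\le34dh$, and $\Psi_x(u,z)=0$ whenever $z\in\Sigma$.*

*(c) For every $\mathcal P$, there is a polynomial $P_J$ of degree at most $d$ such that, for all $x\in J$,*
$$\left|g_i(x)-P_J(x)-\mathbb E_{u\sim\mu,\,v\sim\mathcal P}\Psi_x(u,r(u,v))\right|\le17dh\,2^{-d}.$$

We next account for the cost of estimation. Let $1/(16T)\le\alpha\le1$, and let $U\subseteq\mathcal S$ satisfy
$$r(u')\le r(u)+32\alpha\qquad\text{whenever }u\in U,\ u'\in\mathcal S,\ |u'|\le|u|.\tag{3}$$
A *query* is a pair $(u,u')$ as in (3). It returns a fresh sample of $r(u',v)$ and has *price* $\alpha+\max\{0,r(u)-r(u')\}$. Prices are used only in the analysis. Define
$$\Gamma(\alpha)=\begin{cases}\min\{m\alpha^{-1},\ m^{1/3}\alpha^{-4/3},\ \alpha^{-2}\}&\text{if $b$ reveals ties,}\\ \min\{m\alpha^{-1},\ \alpha^{-2}\}&\text{otherwise.}\end{cases}$$

**Lemma 4.** *There is a procedure $\mathrm{Estimate}(U,\alpha)$ with the following guarantee. Under (3), with probability at least $1-\delta$, it pays total price $\tilde O(\Gamma(\alpha))$ and returns $\hat r$ with $|\hat r-r|\le\alpha$ on $U$.*

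The proof is in Appendix C.

### 4.3 Algorithm for the Dynamic Game

The learner eliminates vertices of the polytope of feasible distributions. Each vertex is supported on at most two actions, and some vertex is optimal.

**Algorithm 1.** Let $\mathcal A_0$ be the set of all vertices. For $k=0,1,\dots$, while $2^{-k}>\Phi_b/T$, do the following.

1. For each $u$, let $q(u)=\max_{y\in\mathcal A_k}y(u)$, and let $y_u$ attain this maximum.
2. For $l=0,\dots,k+4$, put $U_l=\{u:2^{-l-1}<q(u)\le2^{-l}\}$ and $\alpha_l=2^{l-k-4}$. Run $\mathrm{Estimate}(U_l,\alpha_l)$ if $U_l\neq\emptyset$. Set $\hat r=0$ outside these sets.
3. To answer a query $(u,u')$, draw an action from $y_u$ in each round and play it, until $u$ is drawn. In that round, play $u'$ instead and return its reward.
4. Let $\mathcal A_{k+1}=\{y\in\mathcal A_k:\hat r(y)\ge\max_{y'\in\mathcal A_k}\hat r(y')-2^{-k-2}\}$.

After the last phase, play any surviving vertex in every round.

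**Theorem 2.** *For every $\mathcal P$, Algorithm 1 has regret $R(T)=\tilde O(\Phi_b)$ with probability at least $1-\delta$.*

The proof is in Appendix D. Taking $\delta=1/(2T)$ and using Theorem 1 gives
$$\Phi_b\lesssim R_b^*\le\tilde O(\Phi_b)\qquad\text{for every }b.$$
Both cases already occur with two battlefields:

| Range of $m$ | $b=(1/2,1/2)$ | $b=(2/3,1/3)$ |
|---|---|---|
| $m\le T^{1/5}$ | $\sqrt{mT}$ | $\sqrt{mT}$ |
| $T^{1/5}\le m\le T^{1/3}$ | $m^{1/7}T^{4/7}$ | $\sqrt{mT}$ |
| $T^{1/3}\le m\le T^{2/3}$ | $m^{1/7}T^{4/7}$ | $T^{2/3}$ |
| $m\ge T^{2/3}$ | $T^{2/3}$ | $T^{2/3}$ |

In terms of the budget, the middle rate is $B^{1/7}T^{3/7}$. By Theorem 1(i), for revealing weights the total reward yields the same rate as the full list of battlefield outcomes.

## 5 Conclusion

We have found the optimal dependence of the regret on the budget and the horizon for every known weight vector. There are two possible rates, and condition (2) decides between them. We have not determined the sharp dependence on $n$ and $\beta$. It also remains open whether the middle rate can be attained without knowing the weights, or in time polynomial in $n$.

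## Appendix A. Proof of Theorem 1

A learner about to overspend loses nothing by playing $0$ in all remaining rounds. We may therefore assume $\sum_{t\le T}|u_t|\le B$.

Let $\Phi$ be the claimed rate. We say that the adversary *opens* battlefield $l$ if $v_l=0$ and *closes* it if $v_l=m+1$. Put
$$\lambda=\frac1{12\beta(m+1)},\qquad\kappa_l=\frac{3\lambda}{b_l}\le\frac1{4(m+1)}.$$
Assume first that $\rho\ge144n$.

**Construction.** For a parameter $\eta\le1$ chosen below, set
$$K=\max\left\{2,\left\lfloor\min\{\rho/72,\ \Phi^2/T\}\right\rfloor\right\},\quad h=\left\lfloor\frac{\rho}{72K}\right\rfloor,\quad\varepsilon=\eta\sqrt{K/T},\quad\gamma=\frac{\varepsilon}{\lambda h}.$$
Then $\Phi^2/T\lesssim K\le2\Phi^2/T\le 2T^{1/3}$ and $h\gtrsim m/K$. Hence $\gamma\lesssim\varepsilon K\lesssim\eta$. We require $\eta$ to be small enough that $\gamma\le1/4$.

Place $K$ disjoint windows $W_1,\dots,W_K$ in $[\rho/4,\rho/2]$, each made of nine consecutive blocks of $h$ integers. Let $s_0$ vanish outside the windows. On the nine blocks of each window, let it take the values
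$$-\tfrac12,\ -\tfrac12,\ \tfrac12,\ \tfrac12,\ 0,\ -\tfrac12,\ -\tfrac12,\ \tfrac12,\ \tfrac12.$$
For $k\in[K]$, obtain $s_k$ from $s_0$ by adding $\gamma$ on block 3 of $W_k$ and subtracting $\gamma$ on block 7 of $W_k$.

For part (ii), take $i,A,A'$ from (2). For the other parts, take $i=1$ and $A=A'=\emptyset$. Fix $j\ne i$. For $0\le k\le K$, the adversary $\mathcal P_k$ chooses one of three moves uniformly and closes every battlefield to which the move assigns no value.

1. Open $A$, and set $v_i=x$ with probability $\kappa_i(1+s_k(x))$ for $0\le x\le m$.
2. Open $A'$.
3. Set $v_j=x$ with probability $\kappa_j$ for $0\le x\le m$.

**Regret.** Let $\Xi_k(x)=\sum_{x'<x}s_k(x')+s_k(x)/2$. Up to a constant independent of $k$, the mean reward under $\mathcal P_k$ is
$$r_k(u)=\lambda\left(u_i+u_j+\Xi_k(u_i)\right)-\tfrac16\sum_{l\in A\cup A'}b_l\mathbf 1\{u_l=0\}.$$
The function $\Xi_0$ is nonpositive, vanishes on block 5, and is at most $-h/2$ on blocks 3 and 7. The difference $r_k-r_0$ lies in $[0,\varepsilon]$. It vanishes for $u_i\notin W_k$ and equals $\varepsilon$ on block 5 of $W_k$.

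Let $V$ be the maximum of $r_0(u)-\lambda(|u|-\rho)$ over $\mathcal S$, and let $\mathrm{gap}(u)\ge0$ be the shortfall of $u$ from this maximum. The expression is separable, and $b_l/6-\lambda\ge1/(12\beta)$. So the gap vanishes if $u_i$ lies in a fifth block, $u_j\ge1$, and $u_l=\mathbf 1\{l\in A\cup A'\}$ for the other $l$. Separability also gives
$$\mathrm{gap}(u)\gtrsim\begin{cases}1/K&\text{if $u_i$ lies in a third or seventh block,}\\1&\text{if $u_l=0$ for some }l\in A\cup A'.\end{cases}\tag{4}$$

For any fifth block, we can choose $u_j$ to obtain zero-gap actions with totals $\lfloor\rho\rfloor$ and $\lceil\rho\rceil\le m$. Mixing them shows that $\mathrm{OPT}\ge TV$ under $\mathcal P_0$ and $\mathrm{OPT}\ge T(V+\varepsilon)$ under $\mathcal P_k$ for $k\ge1$. Let $R_k$ be the expected regret under $\mathcal P_k$, and let $N_k$ count the rounds with $u_{t,i}\in W_k$. The budget constraint yields
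$$R_0\ge\mathbb E_0\sum_t\mathrm{gap}(u_t),\qquad R_k\ge\varepsilon(T-\mathbb E_kN_k)\quad(k\ge1).\tag{5}$$

**Information.** Let $\mathrm{KL}_k(u)$ be the relative entropy of the observation at $u$ under $\mathcal P_0$ with respect to that under $\mathcal P_k$. We claim that
$$\mathrm{KL}_k(u)\lesssim\left(\varepsilon^2+\varepsilon\,\mathrm{gap}(u)\right)\mathbf 1\{u_i\in W_k\}.\tag{6}$$
The two laws agree if $u_i\notin W_k$. Otherwise, we use $\mathrm{KL}_k(u)\le\sum_o(\Pr_0(o)-\Pr_k(o))^2/\Pr_k(o)$. Only three observations $o$ change probability: those that move 1 produces with a loss, a tie or a win on battlefield $i$.

The loss has probability at least $1/4$, and the win has probability at least $\kappa_i\rho/12\gtrsim1$. Each changes by at most $\kappa_i\gamma h/3=\varepsilon/b_i$. Together they contribute $\lesssim\varepsilon^2$.

The tie has probability at least $\kappa_i/12\gtrsim1/m$. It changes only on blocks 3 and 7, where it changes by $\varepsilon/(b_ih)$. It therefore contributes $\lesssim\varepsilon^2K^2/m$. We treat the three parts separately.

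- In part (i), $K\le2m^{2/7}T^{1/7}$ gives $\varepsilon K^3\lesssim m$. The contribution is $\lesssim\varepsilon/K\lesssim\varepsilon\,\mathrm{gap}(u)$ by (4).
- In part (ii), suppose $u_l\ge1$ on $A\cup A'$. The tie then yields reward $b(A)+b_i/2=b(A')$, which move 2 also yields. This observation has probability at least $1/3$ and contributes $\lesssim\varepsilon^2$. Otherwise $\mathrm{gap}(u)\gtrsim1$, and $\varepsilon^2K^2/m\le\varepsilon^2K\lesssim\varepsilon\,\mathrm{gap}(u)$.
- In part (iii), the tie is shared between the win and loss observations, so there is no third term.

This proves (6).

If $R_0\ge\varepsilon T$, we already have regret at least $\varepsilon T$. Otherwise, the chain rule with (5) and (6) shows that the relative entropy between the full histories, averaged over $k$, is $\lesssim\varepsilon^2T/K=\eta^2$. Choose $\eta\gtrsim1$ so that this average is at most $1/8$. Pinsker's and Jensen's inequalities give
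$$\frac1K\sum_k\mathbb E_kN_k\le\frac TK+\frac T4\le\frac{3T}4.$$
In either case, some instance has regret at least $\varepsilon T/4\gtrsim\sqrt{KT}\gtrsim\Phi$.

**Small budgets.** If $\rho<144n$, then $\Phi\lesssim\sqrt T$. Put $\gamma=\eta/\sqrt T$ for a small absolute constant $\eta$. For $l\in\{1,2\}$ and $0\le x\le m$, the adversary $\mathcal P_\pm$ sets $v_l=x$ and closes all other battlefields with probability $\lambda(1\pm(-1)^l\gamma)/b_l$. With the remaining probability, it closes everything.

Each troop earns $\lambda(1+\gamma)$ on one of the first two battlefields and $\lambda(1-\gamma)$ on the other. The regret is thus at least $2\lambda\gamma$ times the expected part of $B$ not spent on the better one. The relative entropy between $T$ samples of $\mathcal P_+$ and of $\mathcal P_-$ is $O(\eta^2)$, so we may assume their total variation distance is at most $1/2$. In one instance, the expected spending on the better battlefield is then at most $3B/4$. Its regret is at least $\lambda\gamma B/2\gtrsim\sqrt T$. This argument covers all three parts. ∎

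## Appendix B. Proof of Lemma 3

**Step 1: an identity for the law of the reward.** Let $\mathcal F$ be the commutative algebra of finite real combinations of symbols $X^a$, $0\le a\le1$. The product is $X^aX^{a'}=X^{a+a'}$, read as zero if $a+a'>1$. The $\ell_1$ norm of the coefficients is submultiplicative. Let $\sigma:\mathcal F\to\mathbb R$ sum the coefficients.

Put $\tau_j=X^{b_j/2}$. Then $1+\tau_j$ has inverse $\zeta_j=\sum_{0\le k\le2/b_j}(-\tau_j)^k$, and $\|\zeta_j\|\le3\beta$.

For fixed $v$, consider the functions of $u$ given by
$$t_j=\mathbf 1\{v_j=u_j\},\qquad e_j=1+(\tau_j^2-1)\mathbf 1\{v_j<u_j\}.$$
We have $X^{r(u,v)}=\prod_j(e_j+(\tau_j-1)t_j)$ and $\Delta_je_j=(\tau_j^2-1)t_j$. Hence the $j$th factor equals $(1+\zeta_j\Delta_j)e_j$. Applying $\Delta_i$ to the $i$th factor gives $\Lambda t_i$, where
$$\Lambda=\tau_i^2-1+(\tau_i-1)\Delta_i.$$
With $F(u)=\mathbb E\,X^{r(u,v)}$ and $H(u)=\mathbb E[t_i\prod_{j\ne i}e_j]$, it follows that
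$$\Delta_iF=\Lambda\prod_{j\ne i}(1+\zeta_j\Delta_j)\,H.$$
All exponents of $H(u)$ lie in $\Sigma_i$. Also $\sigma(H(u))=p_i(u_i)$ and $\|H(u)\|\le1$.

Let $\Pi$ be the linear map that sends $X^{a+b_i/2}$ to $X^a$ for $a\in\Sigma_i$, and all other symbols to zero. Since $b$ reveals ties, $\Pi X^z=0$ for $z\in\Sigma$. In the decomposition
$$\Lambda H=(\tau_i^2-1-\Delta_i)H+\tau_i\Delta_iH,$$
the first term has all its exponents in $\Sigma$. Thus $\Pi\Lambda H=\Delta_iH$, and
$$\Delta_i\Pi F=(\Delta_i+N)H,\qquad\text{where }N=\Pi\Lambda\Big(\prod_{j\ne i}(1+\zeta_j\Delta_j)-1\Big).$$
The operators $N$ and $\Delta_i$ commute. Applying $\sum_{k<d}\Delta_i^{d-1-k}(-N)^k$ and then $\sigma$ gives
$$\Delta^dp_i(u_i)=\sum_{k=0}^{d-1}\sigma\big(\Delta_i^{d-k}(-N)^k\Pi F(u)\big)+\sigma\big((-N)^dH(u)\big).\tag{7}$$

**Step 2: a kernel in coordinate $i$.** Choose nodes $x_0,\dots,x_d\in J$ that maximize the absolute Vandermonde determinant. Their Lagrange polynomials $\ell_l$ are ratios of such determinants, so $|\ell_l|\le1$ on $J$. Let $P_J$ interpolate $g_i$ at these nodes.

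Write $\binom tk_+$ for $\binom tk$ if $t\ge0$, and for zero otherwise. Fix $x\in J$. For $0\le k\le d$, define
$$\chi_k(s)=\binom{x-s-1}{k}_+-\sum_{l=0}^d\ell_l(x)\binom{x_l-s-1}{k}_+.$$
This vanishes for $s<\min J$, because interpolation reproduces polynomials of degree $k$. It also vanishes for $s\ge\max J$, and $|\chi_k|\le(d+2)h^k$.

Let $\nabla f(s)=f(s-1)-f(s)$ be the adjoint of $\Delta$. Pascal's rule gives $\nabla\chi_k=\chi_{k-1}$ for $k\geq1$.

By Newton's formula, $g_i(x)$ equals a polynomial of degree at most $d$ plus $\sum_{s\ge\min J}\binom{x-s-1}{d}_+\Delta^{d+1}g_i(s)$ on $J$. Put $\chi(s)=b_i(\chi_d(s)+\chi_d(s-1))/2$. Subtracting the interpolant gives
$$g_i(x)-P_J(x)=\sum_s\chi_d(s)\Delta^{d+1}g_i(s)=\sum_s\chi(s)\Delta^dp_i(s).\tag{8}$$
For $0\le k\le d$, the function $\nabla^{d-k}\chi$ is supported in $J$ and bounded by $(d+2)h^k$.

**Step 3: smoothing the other coordinates.** Put $h'=Lh$. Let $\omega$ be the $(d+1)$-fold convolution of the uniform distribution on $\{0,\dots,h'-1\}$. Applying one difference to each of $k\le d$ factors gives $|\nabla^k\omega|\le(2/h')^k/h'$. These differences are supported in $I=\{0,\dots,(d+1)h'-1\}$.

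Let $\nu=(1-\frac1n)\omega+\frac1n\mathrm{Unif}(I)$ and $\xi=2n(d+1)/h'$. Then
$$\nu\le1/h',\qquad\omega\le\tfrac n{n-1}\nu,\qquad|\nabla^k\omega|\le\xi^k\nu\quad(1\le k\le d).\tag{9}$$
Under $\mu$, let the coordinates be independent, with $u_i-\underline u_i$ uniform on $\{0,\dots,2h-1\}$ and $u_j-\underline u_j\sim\nu$ for $j\ne i$. This gives (a).

**Step 4: summation by parts.** Put $W(u)=\chi(u_i)\prod_{j\ne i}\omega(u_j-\underline u_j)$. For $0\le k\le d$ and any $\mathcal F$-valued function $G$, summation by parts gives
$$\sum_uW(u)\,\sigma\big(\Delta_i^{d-k}(-N)^kG(u)\big)=\sum_u\psi_{k,u}(G(u)),$$
where the linear functionals $\psi_{k,u}$ do not depend on $\mathcal P$.

To bound them, expand $N^k$ into monomials in the differences. The operator norms of its coefficients are bounded by the corresponding coefficients of
$$\Big[(2+2\Delta_i)\Big(\prod_{j\ne i}(1+3\beta\Delta_j)-1\Big)\Big]^k.$$
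Each difference appears with degree at most $k\le d$. An additional $\nabla$ in coordinate $i$ at most doubles the supremum and extends the support one step to the right. Since $d<h$, the support stays within that of $\mu$. For the other coordinates, we use (9) and $(n/(n-1))^{n-1}\le e$. This gives
$$\|\psi_{k,u}\|\le2eh(d+2)\,h^k\Big[6\big((1+3\beta\xi)^{n-1}-1\big)\Big]^k\mu(u).$$
By the choice of $L$, we have $3\beta\xi\le1/(24nh)$, so the bracket is at most $1/(2h)$. Therefore $\|\psi_{k,u}\|\le17dh\,2^{-k}\mu(u)$.

On the support of $\mu$, define
$$\Psi_x(u,z)=\frac1{\mu(u)}\sum_{k=0}^{d-1}\psi_{k,u}(\Pi X^z).$$
The norm bound and $\Pi X^z=0$ for $z\in\Sigma$ give (b). Finally, multiply (7) by $W$ and sum over $u$. By (8),
$$g_i(x)-P_J(x)=\mathbb E\,\Psi_x(u,r(u,v))+\sum_u\psi_{d,u}(H(u)).$$
The last sum is at most $17dh\,2^{-d}$ in absolute value, which proves (c). ∎

## Appendix C. Proof of Lemma 4

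We give one procedure for each term of $\Gamma$. The learner uses the one for the smallest term.

**Price $m/\alpha$.** The mean reward is linear in the $D=n(m+1)$ features $\mathbf 1\{u_i=x\}$. Take $\pi$ and $w$ from Lemma 1, draw $u'\sim\pi$, and query $(u',u')$. For every $u\in U$, the answer multiplied by $w(u,u')$ has mean $r(u)$ and second moment at most $D$. By Lemma 2, $\tilde O(D/\alpha^2)$ queries suffice for all $u$ at once. Each has price $\alpha$.

**A covering step.** The other two procedures begin with the following step, for some $\theta\in[\alpha/(4n),1]$. For each battlefield $i$, repeat it until $\{u_i:u\in U\}$ is covered by intervals.

Take the largest uncovered value $x$ and a *witness* $u^*\in U$ with $u_i^*=x$. Lowering this coordinate to $a$ reduces the mean reward by $G(a)=g_i(x)-g_i(a)$. To test $a$, query both actions until a Hoeffding confidence interval, valid for all sample sizes, certifies $G(a)>\theta$ or $G(a)<2\theta$. This takes $\tilde O(\max\{G(a),\theta\}^{-2})$ pairs of queries. Each pair has price $2\alpha+G(a)$, so the test costs $\tilde O(1/\theta)$.

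Bisection finds $a\le x$ with $G(a)\le2\theta$ such that either $a=0$ or $G(a-1)\ge\theta$. Record the interval $[a,x]$ with its witness.

The intervals on battlefield $i$ are disjoint. Since $g_i$ increases by at most $b_i$ in total, there are at most $1+b_i/\theta$ of them. With probability at least $1-\delta/2$, all confidence intervals are valid and the covering costs $\tilde O(\theta^{-2})$.

**Price $\alpha^{-2}$.** Take $\theta=\alpha/(4n)$. For $u\in U$, let $u^\downarrow$ round each coordinate down to the left end of its interval. Then $0\le r(u)-r(u^\downarrow)\le\alpha/2$, and $r(u^\downarrow)$ is linear in the at most $n+1/\theta$ interval indicators. Run the first procedure with these features, accuracy $\alpha/2$, and queries $(u',u'^{\downarrow})$. Each query has price at most $2\alpha$, so the total is $\tilde O(\alpha^{-2})$.

**Price $m^{1/3}\alpha^{-4/3}$.** Here $b$ reveals ties. We may assume $\alpha^{-1/2}\le m\le\alpha^{-2}$, since otherwise another term is smaller. Take $\theta=(\alpha/m)^{1/3}$, so that $\alpha\le\theta\le1$ and $m\theta\ge1$. Let $d=\lceil C\log(2nm/\alpha)\rceil$ for a large absolute constant $C$, and take $L$ from Lemma 3.

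*Cells.* Cut each recorded interval $[a,x]$ into cells from left to right. At the first remaining point $s$, put
$$h=\left\lfloor\min\left\{m\theta,\ \frac{x-s}{n(d+1)L}\right\}\right\rfloor.$$
The next cell is $\{s,\dots,s+h-1\}$ if $h>d$, and $\{s\}$ otherwise. Its length is at least the displayed minimum divided by $2d$. So each cell either has length at least $m\theta/(2d)$ or removes a $1/\tilde O(1)$ fraction of the remaining distance to $x$. The interval therefore has $\tilde O(1+(x-a)/(m\theta))$ cells. Over all battlefields, there are $M=\tilde O(1/\theta)$ cells.

*Probes.* Consider a cell that is not a singleton, with left end $s$ and witness $u^*$. Apply Lemma 3 with $\underline u_i=s$ and $\underline u_j=u_j^*$ for $j\neq i$. To *probe* the cell, draw $u\sim\mu$, query $(u^*,u)$, and compute $\Psi_{x'}$ for every point $x'$ of the cell. The query is allowed because
$$|\overline u|=|u^*|-(x-s)+2h+(n-1)(d+1)Lh\le|u^*|.$$
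Since $r(\underline u)\ge r(u^*)-2\theta$, its price is at most $3\theta$.

Condition (3) now forces ties to be rare. It gives $r(\overline u)-r(\underline u)\le32\alpha+2\theta\le34\theta$. By Lemma 3(a) and (1),
$$\Pr(\text{some battlefield is tied})\le\frac1h\sum_j\Pr(\underline u_j\le v_j\le\overline u_j)\le\frac{68\beta\theta}{h}.$$
Lemma 3(b) then yields
$$\mathbb E\,\Psi_{x'}^2=\tilde O(h\theta)=\tilde O(m\theta^2).\tag{10}$$
A probe of a singleton cell makes no query and returns $\Psi=0$.

*Estimation.* Put $f_i(x')=\mathbb E\,\Psi_{x'}$ and $f(u)=\sum_if_i(u_i)$. Let $\phi(u)$ list $\mathbf 1\{u_i\in J\}u_i^k$ for all battlefields $i$, their cells $J$, and $0\le k\le d$. Its dimension is $D=(d+1)M=\tilde O(1/\theta)$, and also $D\le n(m+1)(d+1)$.

By Lemma 3(c), $r-f$ is within $17ndm2^{-d}$ of a linear function of $\phi$ on $U$. Lemma 1 therefore gives
$$r(u)=\mathbb E_\pi[w(u,u')r(u')]-\mathbb E_\pi[w(u,u')f(u')]+f(u)+\mathrm{err}(u),$$
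where $|\mathrm{err}(u)|\le17(1+\sqrt D)ndm2^{-d}\le\alpha/4$. Each of the three main terms has an unbiased estimator, and the same samples serve all $u\in U$.

1. Draw $u'\sim\pi$, query $(u',u')$, and multiply the answer by $w(u,u')$. The second moment is $\tilde O(1/\theta)$, and the price is $\alpha$.
2. Draw $u'\sim\pi$, probe its $n$ cells, and output $w(u,u')\sum_i\Psi_{u_i'}$. By (10), the second moment is $\tilde O(m\theta)$. The price is at most $3n\theta$.
3. Probe one of the $M$ cells chosen uniformly. Output $M\Psi_{u_i}$ if the cell belongs to battlefield $i$ and contains $u_i$, and zero otherwise. By (10), the second moment is $\tilde O(m\theta)$. The price is at most $3\theta$.

Use Lemma 2 to estimate each term within $\alpha/4$, with total failure probability $\delta/2$. Including the covering step, the total price is
$$\tilde O\left(\frac1{\theta^2}+\frac1{\theta\alpha}+\frac{m\theta^2}{\alpha^2}\right)=\tilde O\left(m^{1/3}\alpha^{-4/3}\right).\qquad∎$$

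## Appendix D. Proof of Theorem 2

First let the algorithm run without stopping at the budget or the horizon. Since $\Phi_b\ge\sqrt T$, it makes $O(\log^2(2T))$ calls to Estimate. Divide a failure probability of $\delta/2$ among them. Write $V^*=\mathrm{OPT}/T$.

**Elimination.** We show by induction that, as long as the calls succeed, $\mathcal A_k$ contains an optimal vertex and every $y\in\mathcal A_k$ satisfies $V^*-r(y)\le2^{-k}$. This is clear for $k=0$.

Let $u\in U_l$ and $|u'|\le|u|$. Replacing $u$ by $u'$ in $y_u$ gives a feasible distribution. Hence
$$q(u)\,(r(u')-r(u))\le2^{-k}\le32\,q(u)\,\alpha_l,\tag{11}$$
which verifies (3).

If the calls of phase $k$ succeed, then $q(u)|\hat r(u)-r(u)|\le2^{-k-4}$ for every $u$, including those outside the sets $U_l$. Vertices have at most two actions in their support, so $|\hat r(y)-r(y)|\le2^{-k-3}$ on $\mathcal A_k$. Step 4 therefore keeps the optimal vertex, and every vertex it keeps is within $2^{-k-1}$ of $V^*$. This completes the induction. In particular, all calls succeed with probability at least $1-\delta/2$.

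**Regret without stopping.** Consider a round spent on a query $(u,u')$. Conditionally on the past, the action is drawn from $y_u$ with $u$ replaced by $u'$. By (11), the expected regret of the round is at most
$$2^{-k}+q(u)(r(u)-r(u'))\le32\,q(u)\cdot\mathrm{price}(u,u').$$
The query is answered in this round with probability $q(u)$. Charge its price to the round in which it is answered. The conditional expected regret is then at most $32$ times the conditional expected charge.

Rewards lie in $[0,1]$ and charges lie in $[0,2]$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/4$, both sums over the first $T$ rounds are within $\tilde O(\sqrt T)$ of the sums of their conditional expectations.

Every call has $\alpha_l\ge\Phi_b/(16T)$. Substituting whichever term attains the minimum in $\Phi_b$ shows that $\Gamma(\Phi_b/T)\le\Phi_b$. By Lemma 4, the total charge is thus $\tilde O(\Phi_b)$. Each round after the last phase has expected regret at most $\Phi_b/T$. Hence the regret over the first $T$ rounds is $\tilde O(\Phi_b)$.

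**The budget.** Every round uses a feasible distribution and at most $m$ troops. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/4$,
$$\sum_{s\le t}|u_s|\le\rho t+m\sqrt{2T\log(4T/\delta)}\qquad\text{for all }t\le T.$$
Since $m=c\rho$, enforcing the budget removes at most $1+c\sqrt{2T\log(4T/\delta)}$ rounds. Each has reward at most one, so $R(T)=\tilde O(\Phi_b)$ with probability at least $1-\delta$. ∎
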